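# Learning to play Nash under shared constraints: tame potential games on convex sets and analytic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a tame potential game with independent compact action sets, players who reply in turn and pay a cost to change reach an inertial equilibrium along a path of finite length. We determine the shared constraints for which this remains true, within two classes: tame compact convex sets, and compact analytic manifolds whose spaces of unilateral directions have constant dimension. In both classes, play converges for every tame potential if and only if the feasible set is locally rectangular, which means that small moves of different players can always be combined. In the convex class the potentials may contain indicator functions and depend on one private angular variable. In the manifold class analytic potentials suffice. The proof also shows that an analytic distribution is integrable if and only if Łojasiewicz's convergence theorem holds locally for its horizontal gradient.

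We then give two polynomial games with two players. The first has a convex feasible set and a strongly convex potential, yet both inertial play and exact best replies fail to converge from open sets of profiles. The second has an open set of profiles from which no improvement path converges to a Nash equilibrium, whatever rule produces it.

**Key words:** generalized Nash equilibrium; potential game; shared constraint; inertia; quasi distance; improvement path; Kurdyka–Łojasiewicz property; horizontal gradient.

**MSC2020 Subject Classification:** Primary: 91A26, 91A14, 65K10, 90C26; Secondary: 53C17, 32B20.

## 1 Introduction.

**Learning with constraints.** Cruz Neto, Oliveira, Soares and Soubeyran [8] organize the problem of learning a Nash equilibrium around four questions. They ask whether play converges to a single equilibrium, whether it does so in finite time, how fast it does so, and how constraints can be included. Their players move in turn and pay a quasi distance for each change. Time is proportional to the distance covered, so finite time means finite length. Following Attouch et al. [2, 4], they obtain finite length from the Kurdyka–Łojasiewicz (KL) inequality, which holds for every tame potential.

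The constraints in [8] are balances of time, resources or energy, and each belongs to one player. But the members of a family or a firm also draw on common budgets. The feasible profiles then form a set $S$ which is not a product, as in Rosen [21], and one player's move changes what the others can do. This leads to the question studied here: *for which sets $S$ is equilibrium learned in every tame potential game?*

**Rectangularity is the criterion.** Call $S$ locally rectangular if any two small feasible moves by different players can be carried out together. For two players, this says that $S$ is locally a conservation law $e_1(x)=e_2(y)$. Play is then eventually confined to a product, where the known theory applies.

Our main result, Theorem 4.1, is that this condition is also necessary in two basic classes.

i) If $S$ is compact, convex and not locally rectangular, there is a semialgebraic potential for which play fails to converge. It uses indicator functions and one private variable on a circle. A single linear budget is already such a set.

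ii) If $S$ is a compact analytic manifold whose spaces of unilateral directions have constant dimension, and $S$ is not locally rectangular, there is an analytic potential for which play fails to converge. No variable is added, and play winds forever along a circle of global minimizers.

In each case one potential works for all the quasi distances and weights that we allow. The construction in ii) applies to every non integrable analytic distribution, and gives a converse to Łojasiewicz's theorem on gradient trajectories (Corollary 4.1).

**An obstruction for all improving rules.** Convexity does not remove the difficulty: Theorem 5.1 exhibits it for a strongly convex quartic potential on a convex set. Nor can it always be removed by changing the rule. In a finite potential game, every maximal improvement path ends at a Nash equilibrium (Monderer and Shapley [16]). Theorem 6.1 gives a polynomial game with two players and one constraint in which, from an open set of profiles, *no* improvement path converges to a Nash equilibrium. The impossibility theorem of Hart and Mas-Colell [11] restricts what the players know. Ours allows any information, memory and order of play, and requires only that moves be unilateral and never harm the mover.

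**Literature on generalized potential games.** Facchinei, Piccialli and Sciandrone [10] studied regularized Gauss–Seidel methods for potential games with shared constraints, and gave conditions under which cluster points are equilibria. Nie, Tang and Xu [17] treat polynomial data. Jordan and Kamgarpour [12] compute approximate equilibria by a barrier method. The whole sequence theorems for alternating minimization in [2, 3, 8] concern product constraints. The counterexamples of Powell [18] and of Bolte and Pauwels [6] concern exact minimization without inertia.

**Literature on horizontal gradients.** The closest precedent for ii) is due to Dinh, Kurdyka and Orro [9]. Working with a class of distributions of corank one, they showed that a horizontal gradient trajectory of a polynomial may have infinite length and may accumulate on a closed curve. They also proved convergence for generic polynomials. We show that accumulation on a closed curve occurs for *every* non integrable analytic distribution, of any rank and corank, and for a whole class of discrete descent methods. Our potentials are specially constructed, and we make no claim about generic ones.

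Section 2 presents the model and Section 3 the geometric tools. Section 4 proves the characterization. Sections 5 and 6 treat the two polynomial games, and Section 7 concludes.

## 2 Alternation under a shared constraint: the model.

**Profiles and potentials.** There are $n\ge2$ players, and player $i$ chooses $z^i\in\mathbb R^{m_i}$. The profile $z\in\mathbb R^m=\prod_i\mathbb R^{m_i}$ must lie in a nonempty compact set $S$. The profiles which player $i$ can reach from $z$ form the *slice*
$$S_i(z)=\{z'\in S:\ z'^j=z^j\text{ for all }j\ne i\}.$$
The loss of player $i$ is $f_i(z^i)+\Psi(z)$. Here $f_i:\mathbb R^{m_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\Psi$ has a locally Lipschitz gradient. The potential is
$$H(z)=\sum_i f_i(z^i)+\Psi(z).$$
We call it *tame* if $S$, the $f_i$ and the restriction of $\Psi$ to a box containing $S$ are definable in one o-minimal structure. We call it *analytic* if $f_i=0$ and $\Psi$ is real analytic on $\mathbb R^m$.

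A profile $z\in S$ with $H(z)<\infty$ is a *Nash equilibrium* if it minimizes $H$ on each $S_i(z)$. It is an *inertial Nash equilibrium* if it minimizes $H+K|\cdot-z|^2$ on each $S_i(z)$, for some $K\ge0$.

**Private activities.** An *extension* of $S$ is a set $S\times\mathbb T$ in which one player also chooses a point of the unit circle $\mathbb T\subset\mathbb R^2$. This choice does not enter the shared constraint.

**Costs to change and plays.** Player $i$ has a cost to change $C_i$, which need not be symmetric, and weights $\lambda_{k,i}$. We assume throughout that
$$(\mathcal A):\quad\begin{cases}C_i(x,x'')\le C_i(x,x')+C_i(x',x''),\\ \alpha|x-x'|\le C_i(x,x')\le\beta|x-x'|,\quad \alpha>0,\\ 0<\lambda_-\le\lambda_{k,i}\le\lambda_+.\end{cases}$$
Unlike [8], we do not require $C_i$ to be differentiable. The lower bound rules this out on the diagonal.

A *play* starts at $z_0\in S$ with $H(z_0)<\infty$. In round $k$ we put $z_{k,0}=z_k$, choose
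$$z_{k,i}\in\arg\min\Big\{H(z)+\frac1{2\lambda_{k,i}}C_i^2(z_k^i,z^i):\ z\in S_i(z_{k,i-1})\Big\},\quad i=1,\dots,n,\tag{2.1}$$
and put $z_{k+1}=z_{k,n}$. The minima exist by compactness. The *length* of the play is $\sum_k|z_{k+1}-z_k|$.

**Lemma 2.1.** *Let $a=\alpha^2/(2\lambda_+)$ and $b=\beta^2/\lambda_-$. If player $i$ moves from $z$ to $z'$ in a play, and $d=|z'-z|$, then*
$$H(z')+ad^2\le H(z),\tag{2.2}$$
$$H(z')\le H(\hat z)+bd\,|\hat z-z'|+\tfrac b2|\hat z-z'|^2\quad\text{for all }\hat z\in S_i(z).\tag{2.3}$$

*Proof.* For (2.2), compare $z'$ with $z$ in (2.1). For (2.3), compare $z'$ with $\hat z$ and use $C_i(z^i,\hat z^i)\le C_i(z^i,z'^i)+\beta|\hat z-z'|$. ∎

Below, $c$ and $C$ without subscripts are positive constants which may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

## 3 Shared constraints: elements of geometry.

### 3.1 Locally rectangular sets.

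**Definition 3.1.** *The set $S$ is locally rectangular if there is $\varepsilon>0$ with the following property. If $z\in S$, $i\ne j$, and $z'\in S_i(z)$, $z''\in S_j(z)$ are at distance less than $\varepsilon$ from $z$, then $z'+z''-z\in S$.*

**Remark 3.1.** For two players this is a local form of Riguet's difunctionality [20]. It holds exactly when each point of $S$ has a neighborhood $U\times V$ in which $S$ is given by $e_1(x)=e_2(y)$, for some maps $e_1,e_2$ with no regularity required. Such equations give rectangularity by compactness. Conversely, take $U,V$ of diameter less than $\varepsilon$ and let $e_1(x)=\{y\in V:(x,y)\in S\}$. Two of these sets coincide as soon as they meet. Let $e_2(y)$ be the one containing $y$, or $\{y\}$ if there is none.

**Lemma 3.1.** *If $S$ is locally rectangular, each $z\in S$ lies in a compact product $K=K_1\times\dots\times K_n\subset S$ which cannot be left by a feasible unilateral move of length less than $\varepsilon$. Each $K_i$ is the projection of a union of connected components of $S_i(z)$.*

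*Proof.* Let $K_i(z)$ be the set of actions which player $i$ can reach in $S_i(z)$ by a chain of moves shorter than $\varepsilon$. The corresponding subset of $S_i(z)$ is open and closed.

Apply Definition 3.1 link by link. A short move of player $j\ne i$ carries each such chain to a feasible chain, and the reverse move does the converse. So short moves change none of the sets $K_i(z)$. Every point of their product is therefore reached from $z$ by short feasible moves, and no other point is. ∎

A convex set which is not locally rectangular contains a copy of a budget constraint.

**Lemma 3.2.** *Let $S$ be convex and not locally rectangular. There are players $i<j$, unit vectors $e_i,e_j$ in their action spaces, a point $\bar z\in S$, and an increasing bi-Lipschitz bijection $\psi:[0,\delta']\to[0,\delta]$ such that, on $[0,\delta']\times[0,\delta]$,*
$$\bar z+se_i+re_j\in S\iff r\ge\psi(s).$$

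*Proof.* Take $z,z',z''$ which violate Definition 3.1. The plane through them meets $S$ in a convex body which is not a rectangle with sides parallel to $z'-z$ and $z''-z$. A planar convex body is the intersection of its supporting half-planes at smooth boundary points. So some smooth boundary point $\bar z$ has a tangent parallel to neither direction.

Orient the two directions so that the outer normal at $\bar z$ has a positive $s$ component and a negative $r$ component. Near $\bar z$ the body is then $\{r\ge\psi(s)\}$, with $\psi$ convex, $\psi(0)=0$ and $\psi'(0)>0$. ∎

**Definition 3.2.** *The set $S$ is a regular manifold if it is a compact analytic submanifold of $\mathbb R^m$ without boundary, and each space $D_i(z)=T_zS\cap\mathbb R^{m_i}$ has constant dimension. We then put $D=D_1\oplus\dots\oplus D_n$.*

By the constant rank theorem, the slices of a regular manifold are submanifolds with tangent spaces $D_i$. By the same theorem and compactness, there is $\varepsilon_0>0$ such that two points of a slice at distance $d<\varepsilon_0$ are joined in that slice by a path of length at most $Cd$.

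**Lemma 3.3.** *If $S$ is a regular manifold and $D$ is integrable, then $S$ is locally rectangular.*

*Proof.* On a leaf of $D$, the projection to $\mathbb R^{m_i}$ has constant rank $\dim D_i$. So a small piece of leaf lies in a product of submanifolds of these dimensions, and it is open in that product. Thus leaves are locally products.

Let $\gamma_i,\gamma_j:[0,1]\to S$ be paths starting at $z$ and lying in $S_i(z)$ and $S_j(z)$ respectively. Consider the set of $\tau$ such that $\gamma_i(s)+\gamma_j(\tau)-z\in S$ for all $s$. It is closed and contains $0$.

For such a $\tau$, the curve $s\mapsto\gamma_i(s)+\gamma_j(\tau)-z$ lies in a slice of player $i$, hence in a leaf. Cover it by finitely many product neighborhoods in that leaf. The germ of the $j$-th factor is constant along the curve. At $s=0$ it is the germ of the set of actions available to player $j$ at $\gamma_j(\tau)$. Hence the set of $\tau$ is also open, and it contains $1$. This proves Definition 3.1 with $\varepsilon=\varepsilon_0$. ∎

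### 3.2 Non integrable distributions.

In this subsection $X$ is an analytic submanifold of $\mathbb R^m$ with an analytic Riemannian metric, and $D$ is any non integrable analytic distribution on $X$. Its rank $p$ is at least $2$. Vectors and paths tangent to $D$ are called *horizontal*. The *horizontal gradient* $\nabla_DH$ is the orthogonal projection of the gradient of $H$ on $D$.

On the open set where it has maximal dimension, the span of $D$ and its iterated brackets is an integrable distribution of rank $p+q$, with $q\ge1$. Fix a Frobenius chart for it in which $D$ has an analytic frame $X_1,\dots,X_p$. Let $O$ be a plaque of this chart, identified with a ball in $\mathbb R^{p+q}$. A horizontal path starting in $O$ stays in $O$ as long as it stays in the chart. If the brackets span $TX$ at some point, then $O$ is open in $X$.

Fix $o\in O$. For a control $v\in L^2([0,1],\mathbb R^p)$, let $\gamma_v$ solve $\dot\gamma=\sum v_iX_i(\gamma)$ with $\gamma(0)=o$. The endpoint map $E(v)=\gamma_v(1)$ is smooth on its open domain, and $v$ is *regular* if $dE(v)$ is onto. We use two standard facts [1]:

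- Regular controls exist, because the brackets span $TO$.
- A control fails to be regular exactly when some nonzero solution of the adjoint equation $\dot\xi=-\xi\sum v_i\,dX_i(\gamma_v)$ annihilates $D$ along $\gamma_v$.

Smooth horizontal embeddings are studied in depth in [15]. We need the following analytic statement.

**Lemma 3.4.** *Some regular control generates an analytic embedding $\gamma:\mathbb R/\mathbb Z\to O$.*

*Proof.* A regular control followed by its reverse gives a regular loop. Trigonometric polynomials are dense in $L^2$. Approximate the control by one of them, and use the implicit function theorem to restore the endpoint with $p+q$ further trigonometric polynomials. This gives a regular trigonometric control $v$ whose trajectory is periodic and analytic. Its adjoint solutions are analytic, so no nonzero one annihilates $D$ on a subinterval.

We first make the loop an immersion. For each $t$, the map $v'\mapsto(dE(v)v',v'(t))$ is onto on trigonometric polynomials, since $v'(t)$ can be prescribed with $v'$ arbitrarily small in $L^2$. By compactness, one finite dimensional space of trigonometric polynomials containing $v$ works for all $t$.

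Near $v$, the controls in this space with $E=o$ form a manifold $\Lambda$, and $(v,t)\mapsto v(t)$ is a submersion on $\Lambda\times\mathbb R/\mathbb Z$. Its zero set has dimension $\dim\Lambda+1-p<\dim\Lambda$. After a small perturbation, $v$ therefore has no zero. There is then $\delta>0$ such that all loops $C^1$ close to $\gamma_v$ are injective on parameter intervals of length $\delta$.

Now let $0\le s<t<1$. The map $v\mapsto(E(v),\gamma_v(t)-\gamma_v(s))$ has a surjective differential. Indeed, a covector $(\xi,\xi')$ annihilating its image gives a piecewise adjoint solution which annihilates $D$, has final value $\xi$, and jumps by $\pm\xi'$ at $t$ and $s$. The piece on $[t,1]$ gives $\xi=0$, and the piece on $[s,t]$ then gives $\xi'=0$.

Repeat the dimension count on the compact set of pairs $(s,t)$ at distance at least $\delta$ in $\mathbb R/\mathbb Z$. Since $p+q>2$, a further small perturbation removes all double points. ∎

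Let $\Gamma$ be the image of this loop. We next construct coordinates in which advancing along $\Gamma$ contracts the non horizontal directions. The main tool is the weighted Gramian of linear control theory (Slemrod [22], Komornik [13]).

**Proposition 3.1.** *There are $\omega>0$, analytic maps $u:\mathbb R^m\to\mathbb R^{p-1}$ and $w:\mathbb R^m\to\mathbb R^q$ vanishing on $\Gamma$, and an angle $\theta\in\mathbb R/\mathbb Z$, such that $(\theta,u,w)$ are coordinates on a neighborhood of $\Gamma$ in $O$. On horizontal vectors in this neighborhood,*
$$\big|\,d(|w|^2)+2\omega|w|^2d\theta\,\big|\le C\,|w|\,(|u|+|w|^2)\,|dz|.\tag{3.1}$$

*Proof.* The bundles $D/T\Gamma$ and $TO/D$ over $\Gamma$ are orientable, hence trivial. Analytic frames of them give tubular coordinates $(\theta,u,w)$ in which $\gamma(\theta)=(\theta,0,0)$ and $D=\{dw=0\}$ along $\Gamma$. With $\rho^2=|u|^2+|w|^2$, the equations of $D$ read
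$$dw=\big(A(\theta)w+B(\theta)u+O(\rho^2)\big)d\theta+O(\rho)\,du.$$
Their linearization along $\gamma$ is $w'=Aw+Bu$. Since the loop is regular, this linear system is controllable on $[0,1]$.

Let $\Phi(\theta,t)$ be the transition matrix of $w'=Aw$ from time $t$ to time $\theta$. For large $\omega$, the matrix
$$G(\theta)=\int_\theta^\infty e^{-2\omega(t-\theta)}\,\Phi(\theta,t)B(t)B(t)^T\Phi(\theta,t)^T\,dt$$
is finite, periodic and positive definite. It solves $G'=2\omega G+AG+GA^T-BB^T$, so it is analytic. Put $P=G^{-1}$. Along the linear system,
$$(w^TPw)'=-2\omega\,w^TPw+2w^TPB\big(u+\tfrac12B^TPw\big).$$
Take $u+\frac12B^TPw$ and $P^{1/2}w$ as the new $u$ and $w$. The equations of $D$ become
$$dw=\tilde A(\theta)w\,d\theta+M(\theta,w)\,du+O(|u|+|w|^2)|dz|,$$
where $\langle w,\tilde Aw\rangle=-\omega|w|^2$ and $M$ is linear in $w$. Replacing $w$ by $w-M(\theta,w)u$ removes the second term:
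$$dw=\tilde A(\theta)w\,d\theta+O(|u|+|w|^2)|dz|.\tag{3.2}$$

Formula (3.2) is unaffected if $u$ and $w$ are changed by terms vanishing to third order on $\Gamma$. Extend $u$ and $w$ to a neighborhood of $\Gamma$ in $\mathbb R^m$ by an analytic retraction. Every function analytic near $\Gamma$ has the same $2$-jet along $\Gamma$ as some function analytic on $\mathbb R^m$; this is Cartan's Theorem B [7] for the cube of the ideal sheaf of $\Gamma$. So we may take $u$ and $w$ global. The inner product of (3.2) with $2w$ gives (3.1). ∎

### 3.3 Descent for tame functions.

We write $\partial$ for the limiting subdifferential. Proper lower semicontinuous definable functions have the KL property [5, 2]. Together with Attouch, Bolte and Svaiter [3, Theorem 2.9], this gives the following.

**Theorem 3.1.** *Let $F:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and definable in an o-minimal structure. Suppose that for all $k$,*
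$$F(z_{k+1})+c|z_{k+1}-z_k|^2\le F(z_k),\qquad \operatorname{dist}(0,\partial F(z_{k+1}))\le C|z_{k+1}-z_k|.$$
*Suppose also that $z_k\to z_*$ and $F(z_k)\to F(z_*)$ along a subsequence. Then $(z_k)$ has finite length and converges to $z_*$.*

## 4 Alternating proximal algorithms with shared constraints.

We can now state the main result.

**Theorem 4.1.** *Let $S$ be either a compact convex set definable in an o-minimal structure, or a regular manifold. Fix costs and weights satisfying $(\mathcal A)$ on $S$ and on its extensions. The following are equivalent.*

*(i) $S$ is locally rectangular.*

*(ii) For every tame potential on $S$ or on an extension of $S$, every play has finite length and converges to an inertial Nash equilibrium.*

*(iii) For every such potential, every play converges.*

*If $S$ is a regular manifold, these are also equivalent to each of the following.*

*(iv) For every analytic potential, every play on $S$ itself converges.*

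*(v) The distribution $D$ is integrable.*

The proof occupies the next three subsections.

### 4.1 Convergence.

**Theorem 4.2.** *Let $S$ be any locally rectangular compact set, and let $H$ be tame. Then every play has finite length and converges to an inertial Nash equilibrium.*

*Proof.* The potential is bounded below on $S$, so the lengths of the moves tend to zero by (2.2). After finitely many rounds, play stays in a product $K$ given by Lemma 3.1. Its factors are definable, since a definable set has finitely many components and each is definable. Add the indicator function of $K_i$ to $f_i$, call the result $\tilde f_i$, and put $F=\sum\tilde f_i+\Psi$.

Summing (2.2) over a round gives the first inequality of Theorem 3.1. By (2.3) and the subdifferential sum rule, the set $\partial\tilde f_i(z^i_{k+1})+\nabla_i\Psi(z_{k,i})$ contains a vector of norm at most $b|z^i_{k+1}-z^i_k|$. Since $\nabla\Psi$ is Lipschitz on $K$, the second inequality follows.

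Let $z_{k+1}\to z_*$ along a subsequence. Apply (2.3) to the deviation to $z_*^i\in K_i$. It gives $\limsup f_i(z^i_{k+1})\le f_i(z^i_*)$, so $F(z_{k+1})\to F(z_*)$ along the subsequence. Theorem 3.1 now gives finite length and convergence to $z_*$.

Passing to the limit in (2.3) gives $H(z_*)\le H(\hat z)+\frac b2|\hat z-z_*|^2$ for $\hat z\in S_i(z_*)\cap K$. The other points of $S_i(z_*)$ are at distance at least $\varepsilon$ from $z_*$. They satisfy the same inequality with a larger constant, because $H$ is bounded below. ∎

### 4.2 Failure of convergence on convex sets.

In the next construction, one player slowly releases a resource and another absorbs it. The second player's private angle slides down a potential which has one narrow barrier. Whenever the angle reaches the barrier, the release speeds up and moves the barrier past it. The mechanism resembles the ratchets of statistical physics [19].

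**Theorem 4.3.** *Let $S$ be compact, convex and not locally rectangular, and let $N\ge2$. On an extension of $S$ there is a potential with the following properties.*

*(i) Each $f_i$ is the indicator function of a semialgebraic set, and $\Psi$ is semialgebraic and of class $C^N$.*

*(ii) For all costs and weights satisfying $(\mathcal A)$, there are initial profiles from which every play has a whole circle as its cluster set.*

*Proof.* Use Lemma 3.2 with $\delta$ small. By means of indicator functions, restrict the profiles to $\bar z+se_i+re_j$ with $0\le s\le\delta'$ and $0\le r\le\delta$. Give player $j$ a private angle $\theta\in\mathbb R/2\pi\mathbb Z$. Let $L=3N+3$, and for $r>0$ put
$$v=\theta-\arctan\sqrt r,\qquad Q=1+r^2-\cos v,\qquad \mu=\frac{r^{L+2}}{Q^2},\qquad \nu=\frac{r^L}{Q},$$
$$\Psi=r+\nu\sin v+s\mu.$$
For $r\le0$ put $\Psi=r$.

This function is semialgebraic in $(s,r,\cos\theta,\sin\theta)$. Since $Q\ge r^2$, the derivatives of order $l$ of $\Psi-r$ are $O(r^{L-2-3l})$ near $r=0$. So $\Psi$ is $C^N$, and a semialgebraic radial cutoff extends it from the circle to the plane. For small $\delta$ we have $\Psi\ge0$ and $\partial_r\Psi\ge\frac12$ on the feasible set.

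Note that $\mu\le\nu\le r^{L-2}$ and $r^2\nu=Q\mu$. Differentiation gives
$$\partial_\theta(\nu\sin v)=(2+r^2)\mu-(1+r^2)\nu .$$
Also $|\partial_\theta\mu|\le3\mu/r$, because $|\sin v|\le\sqrt{2Q}$. On the feasible set $s\le Cr$, and therefore
$$\partial_\theta\Psi=-\nu+O(\mu).\tag{4.1}$$

Start with $r_0=\psi(s_0)>0$ small. Assume inductively that $0<r_k=\psi(s_k)\le r_0$. Write $v_k,Q_k,\mu_k,\nu_k$ for the values at $(r_k,\theta_k)$.

*The move of player $i$.* This player's loss is $\mu_ks$ plus a constant. By (2.2), $0\le s_k-s_{k+1}\le\mu_k/a<s_k$. A further decrease of $s$ is therefore feasible, and (2.3) gives $\mu_k\le b(s_k-s_{k+1})$.

*The move of player $j$.* By (2.2) its length is $O(\sqrt{r_k})$. Since $\partial_r\Psi\ge\frac12$, (2.3) shows that no further decrease of $r$ is feasible after the move. Hence
$$r_{k+1}=\psi(s_{k+1})>0,\qquad r_k-r_{k+1}\asymp\mu_k.\tag{4.2}$$
This closes the induction. As $\mu_k\ge cr_k^{L+2}$, it also shows that $r_k\to0$.

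Lift the angles to $\mathbb R$ so that $\tau=\theta_{k+1}-\theta_k\in[-\pi,\pi]$. Comparing the move in (2.1) with the move to $(r_{k+1},\theta_k)$ gives
$$\Psi(s_{k+1},r_{k+1},\theta_{k+1})-\Psi(s_{k+1},r_{k+1},\theta_k)+c\tau^2\le C\mu_k^2.\tag{4.3}$$
In particular $|\tau|\le Cr_k^{L-2}$. So for $r=r_{k+1}$ and $\theta$ between $\theta_k$ and $\theta_{k+1}$,
$$Q=Q_k+O(r_k^{L-3})=(1+o(1))Q_k.$$
By (4.1), $\partial_\theta\Psi\le-\nu_k/2+C\mu_k$ on this arc.

If $\tau<0$, (4.3) now gives $c\tau^2\le C\mu_k^2+C\mu_k|\tau|$, so $|\tau|\le C\mu_k$. For either sign of $\tau$, (2.3) in the angular direction gives $\nu_k\le C(|\tau|+\mu_k)$. In both cases, by (4.2),
$$\theta_{k+1}-\theta_k\ge c\nu_k-C(r_k-r_{k+1}).\tag{4.4}$$

*The angle tends to infinity.* By (4.4) the sequence $\theta_k-Cr_k$ increases. Suppose its limit $\theta_*$ is finite. Then $\sum\nu_k<\infty$, $\theta_k\to\theta_*$ and $\theta_k\le\theta_*+Cr_k$.

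If $\theta_*\notin2\pi\mathbb Z$, then $Q_k$ is bounded away from zero. If $\theta_*\in2\pi\mathbb Z$, then $v_k-\theta_*$ tends to zero and is eventually at most $-\sqrt{r_k}/2$. In either case $Q_k\ge cr_k$ for large $k$. Thus
$$r_k-r_{k+1}\le C\mu_k=Cr_k^2\nu_k/Q_k\le Cr_k\nu_k.$$
Since $\sum\nu_k<\infty$, this contradicts $r_k\to0$.

Hence $\theta_k\to\infty$. Its increments tend to zero, so the cluster set is $\{\bar z\}\times\mathbb T$. ∎

For the linear budget $S=\{0\le s\le r\le\delta\}$, the indicator functions are unnecessary.

### 4.3 Failure of convergence on manifolds.

We return to the setting of Section 3.2 and put
$$H=|u|^2+|w|^2,$$
with $u,w$ from Proposition 3.1. This function is analytic, and every point of $\Gamma$ is a global minimizer.

**Theorem 4.4.** *Given $a',b'>0$ and $\kappa\in(0,1)$, there is a neighborhood $\mathcal V$ of $\Gamma$ in $O$ with the following property. Let $z_0\in\mathcal V\setminus\Gamma$ satisfy $|w(z_0)|^2\ge\kappa H(z_0)$. Suppose each $z_k$ is joined to $z_{k+1}$ by a horizontal path of length $\ell_k$, and*
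$$H(z_{k+1})+a'\ell_k^2\le H(z_k),\qquad|\nabla_DH(z_{k+1})|\le b'\ell_k.\tag{4.5}$$
*Lift $\theta$ to $\mathbb R$ along these paths. Then $H(z_k)\to0$, and $\omega\theta(z_k)+\log|w(z_k)|$ has a finite limit. The cluster set of $(z_k)$ is all of $\Gamma$.*

*Proof.* Put $V=|w|^2$ and $\eta=|u|+|w|^2$. Write $H_k,V_k,u_k$ for the values at $z_k$, and let $\Delta_k=H_k-H_{k+1}$.

Since $H\ge0$, we have $\ell_k\le C\sqrt{H_k}\le C\sqrt{H_0}$. By induction, if $\mathcal V$ is small, all the paths stay in the coordinate neighborhood, and $H\le CH_k$ on the $k$-th path.

*Step 1: estimates for one path.* By (3.1), on horizontal vectors,
$$dH=2\langle u,du\rangle-2\omega V\,d\theta+O(|w|\eta)|dz|.$$
The components $d\theta$ and $du$ of a horizontal vector can be chosen freely. Hence $|\nabla_DH|\asymp\eta$ near $\Gamma$.

As $\eta$ is Lipschitz, (4.5) gives $\eta\le C\ell_k$ along the whole $k$-th path. Integrating $dH$ and (3.1), we obtain on this path
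$$\Delta_k\le C\ell_k^2,\qquad|V-V_k|\le C\big(H_k\ell_k+\sqrt{H_k}\,\ell_k^2\big)\le CH_k^{3/2}.\tag{4.6}$$

*Step 2: $V_k\ge\kappa H_k>0$ for all $k$.* Assume this for some $k$. By (4.6), $V\ge\kappa H_k/2>0$ on the $k$-th path. Fix a large constant $K$, and then take $H_0$ small.

If $\ell_k\ge KH_k$, then
$$|V_{k+1}-V_k|\le C\big(K^{-1}+\sqrt{H_0}\big)\ell_k^2\le\kappa\Delta_k,$$
and so $V_{k+1}\ge\kappa H_{k+1}$.

If $\ell_k<KH_k$, then $|u_{k+1}|^2+\Delta_k\le CK^2H_k^2$. Hence $H_{k+1}\ge H_k/2$ and $|u_{k+1}|^2\le(1-\kappa)H_{k+1}$. This is the same conclusion.

*Step 3: an almost conserved quantity.* Let $I=\omega\theta+\log|w|$. By (3.1), $|dI|\le C\eta\,|dz|/|w|$ on horizontal vectors. Steps 1 and 2 give
$$|I(z_{k+1})-I(z_k)|\le\frac{C\ell_k^2}{\sqrt{H_k}}\le\frac{C\Delta_k}{\sqrt{H_k}}\le C\big(\sqrt{H_k}-\sqrt{H_{k+1}}\big).$$
So $I(z_k)$ converges.

Finally, $\ell_k\to0$ by (4.5), so $\eta(z_k)\to0$ and $H_k\to0$. Therefore $\theta(z_k)\to+\infty$. Its increments tend to zero, so every point of $\Gamma$ is a cluster point. ∎

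**Remark 4.1.** On $\{u=0\}$ we have $|\nabla_DH|\asymp H$. The part of the gradient which the players can use thus has Łojasiewicz exponent $1$, the limiting value excluded by the KL inequality.

*Proof of Theorem 4.1.* Extensions of a locally rectangular set are locally rectangular. So (i) implies (ii) by Theorem 4.2, and (ii) clearly implies (iii). For convex sets, (iii) implies (i) by Theorem 4.3.

Let $S$ be a regular manifold. Analytic potentials on $S$ are tame, being definable in $\mathbb R_{\rm an}$, so (iii) implies (iv). By Lemma 3.3, (v) implies (i). It remains to show that (iv) fails when $D$ is not integrable.

Take $X=S$ and $H=|u|^2+|w|^2$. If $H(z_0)$ is small, (2.2) shows that every move is shorter than $\varepsilon_0$. The moves of round $k$, of lengths $d_1,\dots,d_n$, can therefore be joined inside their slices into a horizontal path of length $\ell_k\asymp\sum d_i$. The first inequality in (4.5) follows from (2.2).

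By (2.3), $|\nabla_{D_i}H(z_{k,i})|\le bd_i$. Each $\nabla_{D_i}H$ is Lipschitz on $S$, so the second inequality in (4.5) follows. By Theorem 4.4, no play starting at one of the profiles described there converges. ∎

**Corollary 4.1.** *Let $D$ be an analytic distribution on an analytic submanifold of $\mathbb R^m$ with an analytic Riemannian metric. Then $D$ is integrable if and only if each point has a neighborhood $U$ with this property: for every analytic $H:U\to\mathbb R$, every solution of $\dot z=-\nabla_DH(z)$ which stays in a compact subset of $U$ for $t\ge0$ converges.*

*Proof.* If $D$ is integrable, take a Frobenius chart for $U$. A solution is then a gradient trajectory on a plaque, and it converges by Łojasiewicz's theorem [14].

Otherwise, apply Section 3.2 inside any neighborhood of a point where $D$ is not involutive. A solution starting near $\Gamma$ in $O$ stays near $\Gamma$, since $H$ decreases. Put $z_k=z(k)$, and let $\ell_k$ be the length of the solution on $[k,k+1]$. The Cauchy–Schwarz and Gronwall inequalities give the two parts of (4.5), so Theorem 4.4 applies. ∎

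## 5 Application: a strongly convex game.

The potential of Theorem 4.3 is not convex, and it uses a private variable. We now give an example with neither feature. Two agents choose positions $x,y\in\mathbb C$ and must stay within unit distance of each other.

**Coordinates.** In this section and the next, put
$$\Sigma=\{|x-y|=1\},\qquad\Gamma=\{(x,2x):|x|=1\},\qquad\zeta=\bar xy-2=\rho+\mathrm i\sigma .$$
Near $\Gamma$, the functions $\theta=\arg y$, $\rho$ and $\sigma$ are analytic coordinates on $\Sigma$. We also use
$$\phi=\arg y-\arg x=\arg(2+\zeta)=\sigma/2+O(|\zeta|^2).$$

The map $\zeta$ sends each slice of $\Sigma$ bijectively onto a circle. For player 1, who chooses $x$, the center is $|y|^2-2$ and the radius is $|y|$. For player 2, the center is $|x|^2-2$ and the radius is $|x|$. Near $\zeta=0$ these circles are the level curves of
$$\begin{aligned}\xi_1&=|y|^2-|y|-2=\rho-\sigma^2/4+O(\sigma^2|\zeta|),\\ \xi_2&=|x|^2+|x|-2=\rho+\sigma^2/2+O(\sigma^2|\zeta|).\end{aligned}\tag{5.1}$$
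Both functions are analytic in $(\rho,\sigma)$ and even in $\sigma$.

**Theorem 5.1.** *Let*
$$S=\{|x|\le3,\ |y|\le3,\ |x-y|\le1\},\qquad H=|x|^2+|y-3x|^2-\epsilon\rho\sigma,$$
*where $\epsilon>0$ is small enough that $H$ is strongly convex on $S$. For any costs and weights satisfying $(\mathcal A)$, there is a nonempty open set of initial profiles from which every play has cluster set $\Gamma$. The same holds for alternating exact best replies.*

*Proof.* By strong convexity, exact best replies also satisfy (2.2) and (2.3), with suitable $a,b$. We use only these two inequalities.

On $\Gamma$ we have $\nabla_xH=8(y-x)$ and $\nabla_yH=2(x-y)$. So each point of $\Gamma$ is the unique minimizer of $H$ on both of its slices. By compactness, moves starting near $\Gamma$ are short. They end on $\Sigma$ by (2.3), since the partial gradients do not vanish.

On $\Sigma$,
$$H=7|x|^2-2|y|^2+3-\epsilon\rho\sigma=2+2\rho+O(|\zeta|^2).\tag{5.2}$$
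By (5.1), along a slice of player $i$ in $\Sigma$,
$$\frac{dH}{d\sigma}=g_i(\sigma-\kappa_i\rho)+O(|\zeta|^2),\qquad g_1=7,\quad g_2=4,\quad\kappa_i=\epsilon/g_i.$$

*One move.* Let player $i$ move from $\zeta$ to $\zeta'$, and put $e=\sigma-\kappa_i\rho$ and $e'=\sigma'-\kappa_i\rho$. The decrease of $H$ is
$$\tfrac12g_i(e^2-e'^2)+O(|\zeta|^3+|\sigma'|^3).$$
It is nonnegative, so $|\sigma'|\le C|\zeta|$ and $\rho'=\rho+O(|\zeta|^2)$.

The length of the move is comparable to $|e-e'|$. So (2.2) gives $e^2-e'^2\ge c(e-e')^2-C|\zeta|^3$, and (2.3) gives $|e'|\le C|e-e'|+C|\zeta|^2$. Together they yield
$$e^2-e'^2\ge c(e^2+e'^2)-C|\zeta|^3.\tag{5.3}$$
In particular $|e'|\le\gamma|e|+C|\zeta|^{3/2}$ for some $\gamma<1$.

Fix $K$ large. For small $\rho$, the last estimate shows that each move preserves the cone $\{\rho>0,\ |\sigma|\le K\rho\}$. Within the cone $\rho$ stays small, by (5.2) and the decrease of $H$.

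Choose $\bar z\in\Sigma$ near $\Gamma$ with $\sigma=0$ and $\rho>0$. The points of $S_1(\bar z)\cap\Sigma$ where $H\le H(\bar z)$ satisfy $\rho>0$ and $|\sigma|\le C\rho$, so they lie strictly inside the cone. By compactness, the first move from any profile of $S$ near $\bar z$ ends in the cone. This gives the open set of initial profiles.

*One round.* Consider a round starting in the cone with $\rho=\rho_k$, and let $\sigma_k,\sigma',\sigma_{k+1}$ be the successive values of $\sigma$. Add (5.3) for the two moves. Since $\kappa_1\ne\kappa_2$,
$$(\sigma'-\kappa_1\rho_k)^2+(\sigma'-\kappa_2\rho_k)^2\ge c\rho_k^2.$$
So $H$ decreases by at least $c\rho_k^2$ in the round, and
$$(\sigma_k-\kappa_1\rho_k)^2-(\sigma_{k+1}-\kappa_1\rho_k)^2+2(\kappa_2-\kappa_1)\rho_k(\sigma_{k+1}-\sigma')\ge c\rho_k^2.\tag{5.4}$$
Hence $\rho_k\to0$. As $\rho_{k+1}\ge\rho_k(1-C\rho_k)$, this forces $\sum\rho_k=\infty$.

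Only player 2 changes $\theta$, and $\sigma_{k+1}-\sigma'=2(\theta_{k+1}-\theta_k)+O(\rho_k^2)$. Put $E_k=(\sigma_k-\kappa_1\rho_k)^2/\rho_k\ge0$ and divide (5.4) by $\rho_k$. This gives
$$4(\kappa_2-\kappa_1)(\theta_{k+1}-\theta_k)\ge E_{k+1}-E_k+c\rho_k.$$
Thus $\theta_k\to\infty$ while $\zeta_k\to0$, and the increments of $\theta_k$ tend to zero. ∎

## 6 When no improvement path converges to a Nash equilibrium.

An *improvement path* is any sequence of feasible profiles in which consecutive terms differ in at most one player's action and $H$ never increases. The order of the players and the sizes of the moves are arbitrary, and moves between indifferent actions are allowed.

**Theorem 6.1.** *Consider the two player game with feasible set $\Sigma=\{(x,y)\in\mathbb C^2:|x-y|=1\}$ and common polynomial loss*
$$H=(\operatorname{Re}\zeta)^3+|\zeta|^4-\tfrac14\operatorname{Im}\zeta^4,\qquad\zeta=\bar xy-2.$$
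*There is a nonempty open set $\mathcal W\subset\Sigma$ such that every improvement path starting in $\mathcal W$ either has no Nash equilibrium among its cluster points, or has the whole circle $\Gamma$ as its cluster set. In particular, no such path converges to a Nash equilibrium.*

The set $\Sigma$ is unbounded, but $H$ is coercive on it. So equilibria exist and improvement paths are bounded.

*Proof.* We have $H=\rho^3+|\zeta|^4-\rho\sigma(\rho^2-\sigma^2)$. Let $\mathcal W$ be the set of profiles near $\Gamma$ with $|\sigma|<\rho$ and $H<\delta$, where $\delta$ is small.

*Step 1: the slices inside the wedge.* For $\rho>0$ and $|\sigma|\le\rho$, put $s=\sigma/\rho$ and $t=H^{1/3}$. Then
$$H=\rho^3+\rho^4U(s),\qquad U(s)=1-s+2s^2+s^3+s^4.$$
So $\rho=t-t^2U(s)/3+O(t^3)$ is analytic in $(t,s)$ up to $t=0$. By (5.1),
$$\xi_i=t-\tfrac13t^2\,U_i(t,s),$$
where $U_i$ is analytic and
$$U_1(0,s)=U(s)+\tfrac34s^2,\qquad U_2(0,s)=U(s)-\tfrac32s^2.$$
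Both polynomials have positive second derivative. Moreover,
$$U_i(t,1)=U_i(t,-1)\quad\text{for all small }t,$$
because $U(1)=U(-1)$ and $\xi_i$ is even in $\sigma$.

Hence $U_i(t,\cdot)$ has a unique minimizer $s_i(t)\in(-1,1)$, and it is nondegenerate. We have $0<s_1(t)<s_2(t)$, as one checks at $t=0$. Let $R_i(t,\cdot)$ be the decreasing involution of $[-1,1]$ which preserves $U_i(t,\cdot)$. It is analytic in $(t,s)$ and exchanges $1$ and $-1$.

Along a slice of player $i$,
$$dt=\tfrac13t^2(1+O(t))\,\partial_sU_i\,ds.\tag{6.1}$$
So $t$ first decreases strictly and then increases strictly as the slice crosses the wedge. Two points of this arc with the same $t$ are exchanged by $R_i$. Since $s_1(t)\ne s_2(t)$, no point of the closed wedge with small $t>0$ is a Nash equilibrium.

*Step 2: improvement paths stay in $\mathcal W$.* In the $\zeta$ plane, a slice through $\mathcal W$ is close to one of the circles $|\zeta-2|=2$ and $|\zeta+1|=1$. On the first, $\rho\ge0$. On the second, $\rho=-|\zeta|^2/2$ and $|\zeta|\le2$. On both, therefore, $H\ge|\zeta|^4/4$. So for small $\delta$, a move which does not increase $H$ ends in a small disc around $\zeta=0$.

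In this disc the slice is a graph over $\sigma$, with $d\rho/d\sigma$ equal to $(1+o(1))\sigma/2$ or $-(1+o(1))\sigma$. It crosses the wedge in an arc with conjugate endpoints, at which $H$ takes the same value. Inside the arc $H$ is smaller, by Step 1. Beyond the endpoints $|\sigma|\ge|\rho|$, and
$$\sigma\frac{dH}{d\sigma}\ge4\sigma^2|\zeta|^2-3\sigma^4-3\rho^2\sigma^2-o(\sigma^4)>0.$$
So $H$ is larger there, and the move ends in $\mathcal W$.

*Step 3: folding.* A path may contain arbitrarily many indifferent moves, so we need a quantity which they preserve exactly. Given $(t,s)$ with $|s|<1$, put $s^0=s$ and
$$s^{j+1}=\begin{cases}R_2(t,s^j)&\text{if }s^j>s_2(t),\\ R_1(t,s^j)&\text{if }s^j<s_1(t).\end{cases}$$
Stop when $s^j\in[s_1(t),s_2(t)]$. The two reflections are used alternately.

Let $T=R_1\circ R_2$. At $t=0$ we claim that $T(s)<s$ on $[s_2,1)$. This is clear at $s_2$. For $s>s_2$, put $s'=R_2(s)$. Since $U_2(-s)-U_2(s)=2s(1-s^2)>0$, we have $|s'|<s$. Hence
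$$U_1(s')-U_1(s)=\tfrac94(s'^2-s^2)<0,$$
which gives $R_1(s')<s$. Also, at $t=0$,
$$T'(1)=\frac{U_1'(-1)}{U_1'(1)}\cdot\frac{U_2'(1)}{U_2'(-1)}=\frac{15}{23}\cdot\frac73>\frac32 .$$

Recall that $T(1)=1$ for every small $t$. So there is $\eta>0$ such that, for all small $t$, $T'\ge\frac32$ on $[1-\eta,1]$ and $T(s)\le s-c$ on $[s_2(t),1-\eta]$. The folding sequence therefore stops. Apart from a uniformly bounded number of reflections, it consists of applications of $T$ on $[1-\eta,1]$. Consequently the derivatives $J_j=\partial s^j/\partial s$ alternate in sign and satisfy
$$|J_j|\ge c\,(3/2)^{j/2}.\tag{6.2}$$

Let $\phi^j$ be the value of $\phi$ at $(t,s^j)$. Lift the arguments continuously along the slices, and define
$$G=\sum_j|\phi^{j+1}-\phi^j|\ge0,\qquad\Theta=\arg x+\arg y-G.$$
The function $G$ is continuous, since a term vanishes when it enters or leaves the sum.

A move of player 1 changes $\arg x+\arg y$ by $-\Delta\phi$, and a move of player 2 changes it by $+\Delta\phi$. Any indifferent move is a folding step or the reverse of one. A folding step lowers both $\arg x+\arg y$ and $G$ by $|\Delta\phi|$. So indifferent moves preserve $\Theta$.

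*Step 4: improvement forces rotation.* We show that, for a suitable $c>0$, $\Theta+c\log t$ never decreases along an improvement path. By Step 3, we may replace either endpoint of a move by its reflection. It is therefore enough to treat two motions along slices:

- player 2 increases $s$ in the region $s<s_2(t)$;
- player 1 decreases $s$ in the region $s>s_1(t)$.

We have $\partial_s\phi=t/2+O(t^2)$ and $\partial_t\phi=O(1)$, and $|dt|\le Ct^2|ds|$ by (6.1). So in both motions
$$d(\arg x+\arg y)\ge ct\,|ds|\ge c\,|d\log t|.\tag{6.3}$$

It remains to see that $G$ does not increase. It vanishes when $s\in[s_1(t),s_2(t)]$. Otherwise $s$ moves toward this interval. Differentiating the folding sequence and using (6.2), we get
$$ds^j=J_j\Big(ds+O\Big(|dt|\sum_{l\le j}|J_l|^{-1}\Big)\Big)=(1+O(t^2))\,J_j\,ds .$$
Thus consecutive terms $s^j$ and $s^{j+1}$ move toward each other. Moreover $|dt|\le Ct^2|ds^j|$, so $d\phi^j$ has the sign of $ds^j$. Every positive term of $G$ therefore decreases. With (6.3), this proves the claim.

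*Step 5: conclusion.* Along an improvement path, $t_k$ decreases to a limit. If the limit is positive, no cluster point is a Nash equilibrium, by Step 1. If it is zero, then $\zeta_k\to0$ and
$$\arg x_k+\arg y_k\ge\Theta_k\ge\Theta_0+c\log(t_0/t_k)\to\infty.$$
The angular increments tend to zero, so the cluster set is $\Gamma$. ∎

## 7 Conclusion.

For tame compact convex sets with their extensions, and for regular manifolds, the question of constraints raised in [8] has an exact answer. Inertial play converges in every tame potential game precisely when the constraint is locally rectangular, and it then has finite length. For every other constraint in these classes, some tame potential makes play circle forever. Strong convexity does not prevent this in general, and in the game of Theorem 6.1 no rule based on unilateral improvement can converge to an equilibrium from the open set $\mathcal W$.

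We have not classified arbitrary tame feasible sets. Nor have we determined the convex sets for which the private variable of Theorem 4.3 can be avoided.
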